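# Identifying causes with back-to-back regression: hidden confounders and nonlinear observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which of many correlated factors drive a multidimensional signal is hardest when i) some of the true causes were never measured and ii) the signal mixes its causes nonlinearly. Back-to-back regression (B2B) allows for neither. We show that its central assumption, that distinct causes leave separable traces in the observations, can overcome both. First, we prove that the causes are exactly the factors that have an unbiased decoder, unless a hidden cause is private to one non-causal factor. For Gaussian factors this exception is sharp. No instrument, negative control, factor model or majority of null factors is required. Second, for Gaussian factors, we determine the minimax sample complexity of recovering the causes. It is of order $(d+\log p)/(\rho\gamma)$, for $p$ factors, decoders of complexity $d$, signal-to-noise ratio $\rho$ and identifiability margin $\gamma$. Finally, we give an algorithm that attains this rate for any bounded number of hidden causes, however collinear the factors are. With linear decoders it runs in polynomial time.

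## 1 Introduction

An experimenter who lists the factors that might explain a recording wants to know which of them are causes. Two obstacles remain even with unlimited data.

First, the list is never complete. A study of reading may include the length and frequency of each word and omit its predictability. If predictability drives brain activity, the listed factors that help to predict it will appear to drive it too. Existing remedies need instruments or negative controls, a structural model of the confounding, or a restricted noise covariance (Section 4).

Second, causes need not combine linearly in the observations. The linear structure used by most remedies for confounding may then be absent.

King et al. (2020) proposed back-to-back regression to separate correlated factors. It decodes each factor from the observations, regresses the decoded values on all the factors, and reports the diagonal of the coefficient matrix. Their guarantee is a population statement for a linear apparatus and a complete list of causes. One omitted cause can make B2B report every factor correlated with it (Section 3.1).

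Here, we keep the two regressions and change the question they answer. B2B asks whether the best decoder of a factor responds to that factor. We ask whether *some* decoder responds to that factor *alone*. A cause has such a decoder, because its trace can be isolated from all the others, including hidden ones. A mere correlate of a hidden cause does not, because any attempt to decode it also picks up the other correlates.

Our target is the set of causal factors. We do not claim to identify the size of their effects, and we take the direction from factors to observations as known.

We describe the method in Section 2.1. Section 2.2 states the identification theorem, the finite-sample guarantees and the matching lower bound. Section 3 works through examples, and all proofs are in the Appendix.

## 2 Back-to-back regression with hidden causes

Let $x\in\mathbb R^p$, $p\ge2$, be the measured factors and $h\in\mathbb R^r$ the hidden causes, both written as row vectors. They may be dependent. An unknown set $S$ of $k$ measured factors is causal. The observation is

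$$y=f(x_S+\eta,\;h+\zeta,\;\omega),\tag{1}$$

where $f$ is an unknown one-to-one Borel map. The noise vector $(\eta,\zeta,\omega)$ is independent of $(x,h)$. Its components may depend on each other, and $\eta,\zeta$ are centred. **The goal** is to recover $S$ from independent copies of $(x,y)$.

Model (1) contains the B2B model with some factors left out of the list. There $y=uA+w$, where $u=(x_S,h)$, the noise $w$ is centred and independent of the factors, and $A$ has full row rank. The decomposition

$$uA+w=(u+wA^\dagger)A+w(I-A^\dagger A)\tag{2}$$

has orthogonal terms, so $y$ is a one-to-one function of $u+wA^\dagger$ and pure noise. Injectivity of $f$ is thus the nonlinear form of the full-rank assumption of King et al.

Call a factor *readable* if it has an unbiased decoder, and write

$$S^\star=\{j:\ \mathbb E[g(y)\mid x]=x_j\ \text{ for some integrable } g(y)\}.\tag{3}$$

This set depends only on the law of $(x,y)$.

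We say that confounding is *private* to a factor $j\notin S$ if $x_j\in\operatorname{span}(x_S,\mathbb E[h\mid x])$. For Gaussian variables, this means that some combination of hidden causes, regressed on $x$, loads on $x_j$ and on no other non-causal factor.

### 2.1 Algorithm

Stack $n$ samples into matrices $X$ and $Y$. Let $X_j$ be the $j$-th column of $X$, and let $P_T$ be the orthogonal projection onto the span of the columns $X_T$.

Decoders are chosen from a family $\mathcal G$ that is a union of $K$ linear spaces of functions, each of dimension at most $q$. We take $q\ge\max(k,r,1)$ and call

$$d=q+\log K$$

the complexity of the family. For linear decoding, $K=1$ and $q$ is the number of sensors.

For $j\in T$, define the *round-trip loss*

$$\ell_j(g,T)=\frac{\|P_T\,g(Y)-X_j\|^2+\tau\|g(Y)-X_j\|^2}{\|X_j-P_{T\setminus j}X_j\|^2},\qquad \tau=C_0\frac{d+\beta\log(p/\delta)}{n}.\tag{4}$$

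Here $C_0$ is a large absolute constant, $\delta\in(0,1/2]$ is the allowed error probability, and $\beta$ is specified below. The first term asks that decoding, followed by regression on $X_T$, return $X_j$. The second limits the noise of the decoder. The denominator measures both against the part of $X_j$ that the other factors do not explain. Since $P_TX_j=X_j$, the loss is nondecreasing in $T$.

Any other factor may serve as a witness against a decoder. We therefore also define

$$\Lambda_j(T)=\inf_{g\in\mathcal G}\ \max_{i\ne j}\ \ell_j(g,T\cup\{j,i\}).\tag{5}$$

Both estimators below take a margin $\gamma\in(0,1]$ as input. It is defined in Section 2.2.

**Exhaustive estimator.** Set $\beta=4$. Among sets $T$ of size at most $q$, return a smallest one such that $\Lambda_j(T)\ge\gamma/8$ for every $j\notin T$.

**Efficient estimator.** Set $\beta=72(r+2)$, where an upper bound on the number of hidden causes may be used as $r$. Define $\operatorname{Prune}(T)$ as follows. If $|T|>220q$, return the empty set. Otherwise, repeatedly delete from the current set $T$ the smallest index $j$ with $\inf_g\ell_j(g,T)\ge1/8$, and return what remains. A factor $j$ is *accepted against* $T$ if $j\in\operatorname{Prune}(T\cup\{j\})$, and *rejected* otherwise.

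---

**Algorithm 1:** Round-trip selection.

1. Repeat the following $\lceil72\log(2/\delta)\rceil$ times, independently, on the same data.
   - *Reweight.* Set $\kappa_j=\lceil\log_2p\rceil$ for all $j$, and $R=q\lceil\log_2p\rceil+1$. For $t=1,\dots,R$:
     - draw $T_t$ by including each $j$ independently with probability $\pi_j=2^{-\kappa_j}$;
     - for every $j$, replace $\kappa_j$ by $\max(\kappa_j-1,0)$ if $j$ is accepted against $T_t$, and by $\kappa_j+1$ otherwise.
   - *Sweep.* Choose $t$ uniformly and set $T=\operatorname{Prune}(T_t)$. For $j=1,\dots,p$, replace $T$ by $\operatorname{Prune}(T\cup\{j\})$. Record $T$.
2. Let the shortlist $\hat T$ consist of the factors in at least two thirds of the recorded sets.
3. Return $\hat T$ and $\hat S=\{j\in\hat T:\Lambda_j(\hat T)<\gamma/8\}$.

---

Algorithm 1 makes $O(pq^3\log p\,\log(1/\delta))$ generalized least-squares fits over $\mathcal G$, and $O(q)$ fits of the form (5). When $\mathcal G$ is a linear space, (5) is a second-order cone program, and the proof needs its value only up to a constant factor. The running time is then polynomial. For other families, the algorithm is efficient relative to a routine that fits the decoders.

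### 2.2 Theoretical guarantees

We call a model *Gaussian* if $(x,h)$ is a centred Gaussian vector and $\operatorname{Cov}(x)$ is invertible. This places no condition on $f$ or on the noise.

**Theorem 1** (Identification). *Consider model (1) with $x$ integrable.*

*(i) Every cause is readable: $S\subseteq S^\star$.*

*(ii) In a Gaussian model, $S^\star=\{j:x_j\in\operatorname{span}(x_S,\mathbb E[h\mid x])\}$. Hence $|S^\star\setminus S|\le r$, and $S^\star=S$ if and only if there is no private confounding.*

*(iii) Every Gaussian model has the same law of $(x,y)$ as a Gaussian model without private confounding whose causal set is $S^\star$.*

*(iv) For an arbitrary law of $(x,h)$, let $j\notin S$. Suppose that $x_j$ is not a function of $(x_S,h)$, and that every integrable $\psi(x_S,x_j,h)$ with $\mathbb E[\psi\mid x]=0$ vanishes almost surely. Then $j\notin S^\star$.*

*Proof.* See Appendix A.1. □

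By (ii), $S$ is identifiable over the Gaussian models without private confounding. By (iii), adding any other Gaussian model to this class destroys identifiability. Part (iv) replaces Gaussianity by the completeness condition used in proxy methods, but nobody needs to know which factors are the proxies.

Finite samples require quantitative assumptions.

**(A1) Decoders.** The model is Gaussian, and for each $j\in S$ the family $\mathcal G$ contains a decoder $g_j$ with $g_j(y)=x_j+\eta_j$.

**(A2) Signal-to-noise ratio.** The noise $\eta$ is Gaussian and, for some $\rho\in(0,1]$,

$$\operatorname{Cov}(\eta)\preceq\rho^{-1}\operatorname{diag}(v_j)_{j\in S},\qquad v_j=\operatorname{Var}(x_j\mid x_{-j}).$$

**(A3) Margin.** For every $j\notin S$ and every $s\in\operatorname{span}(x_S,h)$, there is a witness $i\ne j$ with

$$\operatorname{Var}\big(\mathbb E[s-x_j\mid x_S,x_j,x_i]\big)\ \ge\ \gamma\operatorname{Var}(x_j\mid x_S,x_i).\tag{6}$$

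Assumption (A3) holds for some $\gamma>0$ exactly when there is no private confounding (Appendix A.1). It holds with $\gamma=1$ when $r=0$. It is unchanged when $h$ is rescaled, so it does not bound the strength of confounding.

**Theorem 2** (Recovery). *There is an absolute constant $C$ such that, under (A1) and (A2), each of the following conclusions holds with probability at least $1-\delta$.*

*(i) Under (A3), the exhaustive estimator returns $S$ if*

$$n\ge C\,\frac{d+\log(p/\delta)}{\rho\gamma}.$$

*(ii) Without (A3), the shortlist of Algorithm 1 satisfies $S\subseteq\hat T$ and $|\hat T\setminus S|\le6r$ if*

$$n\ge C\,\frac{d+(r+1)\log(p/\delta)}{\rho}.$$

*(iii) Under (A3), Algorithm 1 returns $\hat S=S$ if*

$$n\ge C\,\frac{d+(r+1)\log(p/\delta)}{\rho\gamma}.$$

*Proof.* See Appendices A.2–A.4. □

The number of factors may be exponential in $n$. Their covariance enters only through $\rho$ and $\gamma$: there is no condition number, incoherence or restricted eigenvalue requirement. The term $k\log p$ that is usual in sparse regression is also absent. Neither estimator needs to know $k$ or $\rho$, and the shortlist does not need $\gamma$.

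**Theorem 3** (Optimality). *Let $p\ge3$, $\rho\le1$ and $\gamma\le1/16$. Suppose that an estimator returns $S$ with probability at least $3/4$ in every model satisfying (A1)–(A3) with $k,r\le1$.*

*(i) For every $K\ge1$ there is a family $\mathcal G$, of complexity $d=1+\log K$, for which this requires*

$$n\ge\frac{d+\log p}{32\rho\gamma}.$$

*(ii) For linear decoding from $q$ sensors, it requires $n\ge\max\{q,\ \log p/(8\rho\gamma)\}$.*

*Proof.* See Appendix A.5. □

Over decoder families of complexity $d$, the minimax sample complexity is therefore of order $(d+\log p)/(\rho\gamma)$. Algorithm 1 attains it whenever $r\log p=O(d+\log p)$. When the margin is constant, unknown confounders cost only a constant factor in the minimax rate.

## 3 Examples

### 3.1 One omitted cause

Let $x_i=\lambda_ih+e_i$, where $h,e_1,\dots,e_p$ are independent standard Gaussian variables. Suppose first that no measured factor is causal and that $y=h+\zeta$, with $\zeta$ of finite variance. The least-squares decoder of $x_j$ is $\lambda_jy/\operatorname{Var}(y)$. Regressing it on $x$ gives the population B2B score

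$$\frac{\lambda_j^2}{(1+\|\lambda\|^2)\operatorname{Var}(y)}.$$

This is positive for every confounded factor. Forward regression also gives all of them nonzero coefficients.

Now allow any $S$ and any injective $f$, and take distinct $i,j\notin S$ with $\lambda_i\ne0$. Let $\tilde x_i,\tilde x_j$ be their residuals on $x_S$, and put $\mu=(\mu_j,\mu_i)=(\lambda_j,\lambda_i)\operatorname{Var}(h\mid x_S)^{1/2}$. The residuals have covariance $I+\mu^\top\mu$. The regression of $h$ on them is proportional to $\mu_j\tilde x_j+\mu_i\tilde x_i$.

The squared distance from $\tilde x_j$ to this line is $\mu_i^2/\|\mu\|^2$, while

$$\operatorname{Var}(x_j\mid x_S,x_i)=\frac{1+\|\mu\|^2}{1+\mu_i^2}\le\frac{\|\mu\|^2}{\mu_i^2}.$$

If $|\lambda_{(1)}|\ge|\lambda_{(2)}|>0$ are the two largest non-causal loadings, (A3) therefore holds with

$$\gamma=\left(\frac{\lambda_{(2)}^2}{\lambda_{(1)}^2+\lambda_{(2)}^2}\right)^2.$$

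Also $v_j\ge1$. With $\eta$ standard Gaussian and these two loadings comparable, $O(d+\log p)$ samples suffice. This holds whether the hidden cause touches two factors or all of them, and even as the correlations between factors tend to one.

### 3.2 Many causes and nonlinear decoders

Let $A\in\mathbb R^{(p-k)\times r}$ hold the coefficients of the non-causal factors in $\mathbb E[h\mid x]$. Private confounding means that the column space of $A$ contains a coordinate vector. If $p-k\ge r+1$, this happens only on a set of matrices of measure zero. Generically, then, all but $r+1$ of the measured factors may be causal.

If $\mathcal G$ consists of a network whose weights take $b$ bits, followed by a linear readout of width $q$, then $d\le q+b$. If it consists of linear readouts from $q$ out of $d_y$ sensors, then $d\le q(1+\log d_y)$, so the sensors may also outnumber the samples.

## 4 Related work

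Multiple treatments have been used to address confounding since Wang & Blei (2019), who assume that no confounder affects a single treatment. D'Amour (2019) showed that this does not identify effects on a scalar outcome. Absence of private confounding is an analogue of their assumption, and Theorem 1 shows that it does identify the causal set when the observations separate the causes.

Miao et al. (2023) identify entire interventional distributions, which is more than we ask. They need auxiliary variables or else at most $(p_c-r)/2$ active treatments among the $p_c$ confounded ones. They also need the joint law of treatments and confounders to be identified up to a transformation of the confounders. Tang et al. (2023) weaken the sparsity requirement within a linear factor model, and Ćevid et al. (2020) use dense confounding whose effect on each coefficient vanishes. Our assumptions are of a different kind: we require injective mixing and leave the covariance of $(x,h)$ unstructured.

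Among multivariate methods, the closest is that of Bing et al. (2022). In a linear model they identify the part of the effect orthogonal to the hidden effects, which under full rank has row support $S$. They locate the hidden effects from the residual covariance, and so need uncorrelated sensor noise that is either homoscedastic or accompanied by an incoherence condition. Wu et al. (2023) use zeros in the treatment–outcome effect matrix, which sensor mixing destroys. Kang et al. (2023) obtain partial identification under factor models. We know of no earlier minimax rate for exact selection of the causes under unstructured confounding and nonlinear mixing.

Several ingredients come from elsewhere. In the linear case, readability is a rank constraint of the kind described by trek separation (Sullivant et al., 2010). It is also a relative of the subspace test of MUSIC, whose benefits at full rank are studied by Davies & Eldar (2012) and Lee et al. (2012). Equation (3) resembles the integral equations of proxy methods (Miao et al., 2018), and auxiliary variables are used to undo injective mixing in nonlinear ICA (Khemakhem et al., 2020).

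Finally, the numerator of (4) is a $k$-class, or anchor regression, objective (Rothenhäusler et al., 2021), with the factors acting as instruments. The reweighting step adapts Winnow (Littlestone, 1988) and the sampling argument of Clarkson (1995); Staerk et al. (2021) also select variables through adaptively sampled subsets. Lemma 2 uses the principle that a perturbed identity matrix has high rank (Alon, 2009).

## 5 Conclusion

When causes leave separable traces in the observations, a decoder followed by a regression can distinguish causes from correlates of unmeasured causes. For Gaussian factors, we characterized when this works, found the minimax sample complexity, and gave an efficient algorithm.

The results have limits. Injectivity is a substantive assumption, and it must cover the hidden causes too. The finite-sample theory assumes Gaussian factors and a decoder family containing the true readouts. The constants are large, and we report no experiments. We leave open whether an efficient algorithm can avoid the term $r\log p$, and whether $q$ must be divided by $\rho\gamma$ for linear decoders.

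## References

- Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*
- Bing, Ning & Xu (2022). Adaptive estimation in multivariate response regression with hidden variables. *Ann. Statist.* arXiv:2003.13844.
- Ćevid, Bühlmann & Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. *JMLR*.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.
- D'Amour (2019). On multi-cause approaches to causal inference with unobserved confounding. *AISTATS*.
- Davies & Eldar (2012). Rank awareness in joint sparse recovery. arXiv:1004.4529.
- Kang et al. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252.
- Khemakhem, Kingma, Monti & Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
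- King, Charton, Lopez-Paz & Oquab (2020). Measuring causal influence with back-to-back regression: the linear case. See also bioRxiv 2020.03.05.976936.
- Lee, Bresler & Junge (2012). Subspace methods for joint sparse recovery. arXiv:1004.3071.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- Miao, Geng & Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Miao, Hu, Ogburn & Zhou (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*. arXiv:2011.04504.
- Rothenhäusler, Meinshausen, Bühlmann & Peters (2021). Anchor regression: heterogeneous data meet causality. *JRSS B*.
- Staerk, Kateri & Ntzoufras (2021). High-dimensional variable selection via low-dimensional adaptive learning. *Electron. J. Statist.*
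- Sullivant, Talaska & Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.*
- Tang, Kong & Wang (2023). The synthetic instrument: from sparse association to sparse causation. Preprint.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge.
- Wu et al. (2023). The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283.

## A Appendix

### A.1 Proof of the identification theorem

(i) A one-to-one Borel map has a Borel left inverse. So $x_j+\eta_j$ is a function of $y$ for each $j\in S$, and its conditional mean given $x$ is $x_j$.

(ii) Write $h=m+e$, where $m=\mathbb E[h\mid x]$ is linear in $x$ and $e$ is independent of $x$. Let $V=\operatorname{span}(x_S,m)$.

Since $(e,\eta,\zeta,\omega)$ is independent of $x$, every $\mathbb E[g(y)\mid x]$ is a function of $(x_S,m)$. If it equals $x_j$, then $\operatorname{Var}(x_j\mid x_S,m)=0$. For jointly Gaussian variables this means $x_j\in V$.

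Conversely, if $x_j=x_Sc+mc'$, then $(x_S+\eta)c+(h+\zeta)c'$ is a function of $y$ with conditional mean $x_j$. Finally, the $x_j$ are linearly independent, so $|S^\star|\le\dim V\le k+r$.

(iii) Complete $x_{S^\star}$ to a basis $u=(x_{S^\star},h')$ of $V$. Then $(x_S,m)=uA$, and $A$ has full row rank because the entries of $(x_S,m)$ span $V$. Hence

$$(x_S+\eta,\ h+\zeta)=uA+w,\qquad w=(\eta,\ e+\zeta),$$

with $w$ centred and $(w,\omega)$ independent of $(x,h')$. By (2), $y$ follows model (1) with causal set $S^\star$ and hidden causes $h'$. In this model the span of the causes and of $\mathbb E[h'\mid x]=h'$ is still $V$. It contains no $x_j$ with $j\notin S^\star$, so there is no private confounding.

(iv) Suppose $\mathbb E[g(y)\mid x]=x_j$. By (1), $\mathbb E[g(y)\mid x,h]=\phi(x_S,h)$ for some $\phi$. Then $\psi=\phi(x_S,h)-x_j$ has $\mathbb E[\psi\mid x]=0$. Thus $x_j=\phi(x_S,h)$, a contradiction. □

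**Positivity of the margin.** Consider a Gaussian model and fix $j\notin S$. As $s$ ranges over $\operatorname{span}(x_S,h)$, the tuples $(\mathbb E[s-x_j\mid x_S,x_j,x_i])_{i\ne j}$ form a finite-dimensional affine space. It contains zero exactly when some $s-x_j$ is uncorrelated with all of $x$, that is, when confounding is private to $j$. Otherwise it is at positive distance from zero, which gives (6) for some $\gamma>0$.

### A.2 A uniform event

Assume (A1), (A2), $\beta\ge4$ and $\tau\le\rho/512$. The sample sizes in Theorem 2 ensure this, and in parts (i) and (iii) they ensure $\tau\le\rho\gamma/512$. Since $n\ge512C_0q$, every set of columns considered below has size at most $n/4$. Almost surely, the denominators in (4) are positive. The letter $c$ denotes positive absolute constants.

Let $H$ and $N$ be the sample matrices of $h$ and $\eta$. Let $V_0\subseteq\mathbb R^n$ be the column span of $(X_S,H)$, with projection $P_0$, and put $P_0^\perp=I-P_0$. For $B\subseteq S^c$, let $L_B$ be the column span of $P_0^\perp X_B$. Thus the columns of $X_{S\cup B}$ lie in $V_0\oplus L_B$. We write $\mathbf u\in\mathbb R^n$ for the sample vector of a random variable $u$.

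**Lemma 1.** *If $C_0$ is large enough, the following hold together with probability at least $1-\delta/2$.*

*(E1) For every $B\subseteq S^c$ with $|B|\le220q$, there is a subspace $L_B'\subseteq L_B$ of codimension at most $|B|/6$ such that*

$$\|P_{L_B'}z\|^2\le\tfrac\tau2\|P_0^\perp z\|^2\quad\text{for all } z=g(Y),\ g\in\mathcal G.$$

*(E2) For all $m\ge1$, all distinct $j_1,\dots,j_m\in S$ and all $B\subseteq S^c$ with $|B|\le\min(\beta m,220q)$, there is an $l$ such that, with $W=S\cup B$,*

$$\frac{\|P_WN_{j_l}\|^2+\tau\|N_{j_l}\|^2}{\|X_{j_l}-P_{W\setminus\{j_1,\dots,j_l\}}X_{j_l}\|^2}\le\frac{32\tau}{\rho}.$$

*(E3) For all $i,j$ and all $u,u'\in\operatorname{span}(x_S,h,x_i,x_j)$,*

$$\big|n^{-1}\langle\mathbf u,\mathbf u'\rangle-\mathbb E[uu']\big|\le\tfrac14\sqrt{\tau\operatorname{Var}(u)\operatorname{Var}(u')}.$$

*Proof.* We use concentration on the rotation group (Meckes, 2019, Theorem 5.17). If $F$ is 1-Lipschitz on $SO(n')$ for the Frobenius norm, then under Haar measure

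$$\mathbb P(F\ge\mathbb EF+t)\le e^{-(n'-2)t^2/24}.$$

Let $L$ be a uniformly random subspace of dimension at most $221q$ in a space of dimension $n'\ge n/2$. Let $Q$ be a fixed matrix with at most $m$ orthonormal columns in that space. Then $\|P_LQ\|_F$ is a 1-Lipschitz function of the rotation defining $L$. Its mean is at most $\sqrt{442mq/n}\le\frac12\sqrt{m\tau/8}$. Hence

$$\mathbb P\big(\|P_LQ\|_F^2\ge m\tau/8\big)\le e^{-cmn\tau}.\tag{7}$$

*Proof of (E1).* Condition on $(X_S,H,Y)$. The residual of $x_B$ on $(x_S,h)$ is Gaussian and independent of $(x_S,h,y)$. So $L_B$ is a uniformly random subspace of $V_0^\perp$, of dimension at most $|B|$.

The vectors $P_0^\perp g(Y)$ form a union of $K$ subspaces. Take a $1/2$-net of the unit sphere of each. The union $\mathcal N$ of these nets has at most $K5^q\le e^{2d}$ points.

Start with $L'=L_B$. While some $t\in\mathcal N$ has $\|P_{L'}t\|^2>\tau/8$, put $w=P_{L'}t/\|P_{L'}t\|$ and replace $L'$ by the orthogonal complement of $w$ in $L'$. The norm of a linear map is at most twice its maximum on a $1/2$-net. So the final $L'$ satisfies the inequality in (E1).

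Suppose that this procedure takes at least $m=\lfloor|B|/6\rfloor+1$ steps, with successive pairs $(t_l,w_l)$. Each $w_l$ is orthogonal to $t_1,\dots,t_{l-1}$, and $\langle w_l,t_l\rangle>\sqrt{\tau/8}$. The $t_l$ are therefore linearly independent, and their Gram–Schmidt orthonormalization $\bar t_l$ satisfies

$$\|P_{L_B}\bar t_l\|\ge\langle w_l,\bar t_l\rangle\ge\langle w_l,t_l\rangle>\sqrt{\tau/8}.$$

Thus the event in (7) occurs for one of at most $e^{2dm}$ fixed frames. At most $p^{6m}$ sets $B$ correspond to a given $m$. The total failure probability is at most

$$\sum_{m\ge1}p^{6m}e^{2dm-cmn\tau}\le\delta/8.$$

*Proof of (E2).* Let $D=\operatorname{diag}(v_j)_{j\in S}$. An $n\times k$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt k+t$, except with probability $e^{-t^2/2}$. By (A2),

$$\|ND^{-1/2}\|_{\rm op}^2\le4n/\rho$$

except with probability $e^{-n/8}\le\delta/8$.

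Fix $j_1,\dots,j_m$ and $B$. Given $N$, the span of $X_W$ is uniformly random. Apply (7) to an orthonormal basis $Q$ of the span of the $N_{j_l}$. On the event above, and except with probability $e^{-cmn\tau}$,

$$\sum_l\frac{\|P_WN_{j_l}\|^2+\tau\|N_{j_l}\|^2}{v_{j_l}}\le\frac{4n}\rho\big(\|P_WQ\|_F^2+m\tau\big)\le\frac{8mn\tau}\rho.\tag{8}$$

Let $W_l=W\setminus\{j_1,\dots,j_l\}$. Given $X_{W_l}$, the $l$-th denominator in (E2) is $\operatorname{Var}(x_{j_l}\mid x_{W_l})\ge v_{j_l}$ times a chi-square variable with $n-|W_l|\ge n/2$ degrees of freedom. All later denominators are functions of $X_{W_l}$, so these chi-square variables are independent. Except with probability $e^{-cmn}$, we get

$$\sum_l v_{j_l}^{-1}\|X_{j_l}-P_{W_l}X_{j_l}\|^2\ge mn/4.\tag{9}$$

Comparing (8) and (9) gives an $l$ with the required ratio. There are at most $p^{(\beta+2)m}$ choices of indices and of $B$. Summing the failure probabilities over these and over $m$ gives at most $\delta/8$.

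*Proof of (E3).* For a standard Gaussian vector of dimension $q'$, the sample covariance is within $C'(\sqrt{(q'+t)/n}+(q'+t)/n)$ of the identity in operator norm, except with probability $2e^{-t}$. Here $C'$ is absolute (Vershynin, 2018, Theorem 4.6.1). Apply this to an orthonormal basis of each of the at most $p^2$ spans, with $q'\le2q+2$ and $t=\log(16p^2/\delta)$. □

From now on we fix data for which (E1)–(E3) hold.

One consequence will be used twice. Let $j\notin S$ and $z=g(Y)$. In (E1) we have $L'_{\{j\}}=L_{\{j\}}$. Since $X_j\in V_0\oplus L_{\{j\}}$,

$$\|z-X_j\|^2\ge\|P_0^\perp z\|^2-\|P_{L_{\{j\}}}z\|^2\ge\tfrac12\|P_0^\perp z\|^2.$$

Therefore, for every $B$ covered by (E1),

$$\|P_0^\perp z\|^2\le2\|z-X_j\|^2,\qquad\|P_{L_B'}z\|^2\le\tau\|z-X_j\|^2.\tag{10}$$

### A.3 Three properties of the round-trip loss

For a set $T$, let $a=|S\setminus T|$ be the number of missing causes and $b=|T\setminus S|$ the number of non-causes. Let $\varphi$ be the number of causes rejected against $T$.

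**Lemma 2** (Few non-causes survive pruning). *Every output $T$ of $\operatorname{Prune}$ satisfies $b\le3(a+r)$.*

*Proof.* Let $B=T\setminus S$, which we may assume nonempty. For each $j\in B$, choose a decoder with loss below $1/8$ and call its output $z_j$. Put

$$\sigma_j=\|X_j-P_{T\setminus j}X_j\|,\qquad u_j=(X_j-P_{T\setminus j}X_j)/\sigma_j.$$

For $i,j\in B$ we have $\langle u_i,X_j\rangle=\sigma_j\mathbf 1_{i=j}$.

Each $u_i$ lies in the span of $X_T$ and is orthogonal to $X_{T\cap S}$. Hence $u_i\in M\oplus L_B'$, where

$$M=\big(V_0\ominus\operatorname{span}X_{T\cap S}\big)\oplus\big(L_B\ominus L_B'\big),\qquad\dim M\le a+r+b/6.$$

Writing $X_j=z_j-(z_j-X_j)$, we obtain

$$\mathbf 1_{i=j}=\frac{\langle u_i,P_Mz_j\rangle}{\sigma_j}+\langle u_i,\Delta_j\rangle,\qquad\Delta_j=\frac{P_{L_B'}z_j-P_T(z_j-X_j)}{\sigma_j}.$$

By (10), $\|\Delta_j\|^2$ is at most twice the loss, and so at most $1/4$.

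In matrix form, $I_b=A+U^\top\Delta$ with $\operatorname{rank}A\le\dim M$. Let $\Pi$ be the orthogonal projection onto $\ker A$. Then

$$b-\dim M\le\operatorname{tr}\Pi=\operatorname{tr}(U^\top\Delta\Pi)\le\|U\|_F\|\Delta\|_F\le b/2.$$

Thus $b/2\le a+r+b/6$, which is the claim. □

**Lemma 3** (Few causes are rejected). *If $|T\cup S|\le220q$, then $\varphi=0$ or $\beta\varphi<b$. If $\beta\ge90$, then $\varphi\le b/90$ for every $T$.*

*Proof.* Suppose that $W=T\cup S$ has size at most $220q$ and that $\varphi\ge1$. List the rejected causes as $j_1,\dots,j_\varphi$. Put those outside $T$ first, and then those in $T$ in the order in which $\operatorname{Prune}(T)$ deletes them.

Each $j_l$ was deleted from a subset of $W$ containing none of $j_1,\dots,j_{l-1}$. Its loss at that moment, with the decoder $g_{j_l}$, was thus at most the $l$-th ratio in (E2). So all these ratios are at least $1/8$. If $b\le\beta\varphi$, this contradicts (E2), because $32\tau/\rho\le1/16$.

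If instead $|T\cup S|>220q$, then $b>219q\ge90k\ge90\varphi$. □

**Lemma 4** (Non-causes are refuted). *Under (A3), $\Lambda_j(T)\ge\gamma/6$ whenever $j\notin S$ and $T\supseteq S$.*

*Proof.* By monotonicity, take $T=S$. Fix $g$, and put $z=g(Y)$ and $w=z-X_j$. The vector $P_0z$ is the sample vector of some $s\in\operatorname{span}(x_S,h)$. Let $i$ be its witness in (A3), and set

$$W=S\cup\{j,i\},\qquad\xi=s-x_j,\qquad\mu^2=\operatorname{Var}(\mathbb E[\xi\mid x_W]),\qquad u=\mathbb E[\xi\mid x_W]/\mu.$$

Then $\operatorname{Var}(u)=1$ and $\mathbb E[u\xi]=\mu>0$. The coefficients of $s$ depend on the data, which is harmless because (E3) is uniform.

We have $\boldsymbol\xi=w-P_0^\perp z$, so (10) gives $\|\boldsymbol\xi\|\le(1+\sqrt2)\|w\|$. By (E3) and $\tau\le1$,

$$\sqrt{n\operatorname{Var}(\xi)}\le2.8\|w\|,\qquad\|\mathbf u\|\le1.12\sqrt n.$$

The set $B=W\setminus S$ has at most two elements, so $L_B'=L_B$. Since $\mathbf u$ lies in the span of $X_W$, (10) gives

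$$\langle\mathbf u,\boldsymbol\xi\rangle=\langle\mathbf u,P_Ww\rangle-\langle\mathbf u,P_{L_B}z\rangle\le1.12\sqrt n\big(\|P_Ww\|+\sqrt\tau\|w\|\big).$$

Applying (E3) to $u$ and $\xi$ now yields

$$\sqrt n\,\mu\le1.12\|P_Ww\|+1.82\sqrt\tau\|w\|.$$

By Cauchy–Schwarz, the numerator of $\ell_j(g,W)$ is at least $n\mu^2/4.6$.

The denominator is at most the squared sample norm of the population residual of $x_j$ on $(x_S,x_i)$. By (E3) and (6), this is at most $1.25\,n\mu^2/\gamma$. So $\ell_j(g,W)\ge\gamma/5.75$. □

### A.4 Proof of the recovery theorem

**Part (i).** By Lemma 4, the set $S$ meets the criterion of the exhaustive estimator. Suppose that another set $T$ with $|T|\le k$ meets it. Then $a\ge\max(b,1)$.

Each $j\in S\setminus T$ has a witness $i(j)\ne j$ with

$$\ell_j(g_j,T\cup\{j,i(j)\})\ge\gamma/8.$$

Join $j$ to $i(j)$ whenever both lie in $S\setminus T$. Every subgraph of this graph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colourable. Take an independent set $J$ of size $m\ge a/3$.

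Let $B$ consist of the non-causes in $T\cup\{i(j):j\in J\}$. Then $|B|\le b+m\le4m\le4q$. For each $j\in J$, the set $T\cup\{i(j)\}$ is contained in $(S\cup B)\setminus J$. By (E2), some $j\in J$ has loss at most $32\tau/\rho\le\gamma/16$. This is a contradiction, so $S$ is the unique smallest set meeting the criterion.

**Part (ii).** The data are fixed, and expectations now refer to the random choices of the algorithm. Recall that $144\le\beta\le216q$.

*Reweighting.* Consider the potential

$$\Phi=\sum_{j\in S}\kappa_j+\frac19\sum_{j\notin S}\pi_j.$$

It is nonnegative and initially at most $R$. Condition on the state before a round, and let $T$ be the set drawn.

Each rejected cause raises the first sum by one. At least $a-\varphi$ accepted causes lie outside $T$. These have $\kappa_j>0$, and each lowers the sum by one. The first sum therefore changes by at most $2\varphi-a$.

For $j\notin S$, the change in $\pi_j$ is at most $-\pi_j/2+\frac32\pi_j\mathbf 1\{j\text{ accepted}\}$. Acceptance of $j$ depends only on $T\cup\{j\}$, so it is independent of the event $j\in T$. Moreover, $\operatorname{Prune}(T)$ misses at most $a+\varphi$ causes. By Lemma 2,

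$$\sum_{j\notin S}\pi_j\,\mathbb P(j\text{ accepted})=\mathbb E\,|\operatorname{Prune}(T)\setminus S|\le3\,\mathbb E[a+\varphi+r].$$

Since $\sum_{j\notin S}\pi_j=\mathbb Eb$, and $\varphi\le b/90$ by Lemma 3, the expected change in $\Phi$ is at most

$$\mathbb E\Big[2\varphi-a-\frac b{18}+\frac{a+\varphi+r}2\Big]\le\frac r2-\frac{\mathbb E[18a+b]}{36}.$$

Sum over the $R$ rounds. For a uniformly chosen round, we get $\mathbb E[18a+b]\le18(r+2)$. By Markov's inequality, with probability at least $3/4$ the sweep starts from a set with

$$a\le4(r+2),\qquad b\le\beta.\tag{11}$$

Call such a repetition good.

*Sweeping.* Suppose that a set satisfying (11) is pruned. Its union with $S$ has size at most $k+\beta\le220q$, so Lemma 3 shows that no cause is deleted. By Lemma 2, the output has at most $15(r+2)\le\beta-1$ non-causes. Adding one factor therefore preserves (11).

By induction, a good sweep never deletes a cause. It visits every factor, so it ends with $a=0$. Lemma 2 then gives $b\le3r$.

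*Voting.* By Hoeffding's inequality, at least two thirds of the repetitions are good, except with probability $\delta/2$. In that case $S\subseteq\hat T$. A member of $\hat T$ is absent from at most one third of all recorded sets, so it belongs to at least half of the good ones. Each good set has at most $3r$ non-causes. Hence $|\hat T\setminus S|\le6r$.

**Part (iii).** Take $\hat T$ as in part (ii). For $j\in S$ and any $i\ne j$, apply (E2) with $m=1$ and $B=(\hat T\cup\{i\})\setminus S$, which has size at most $6r+1\le\beta$. This gives $\Lambda_j(\hat T)\le\gamma/16$. For $j\notin S$, Lemma 4 gives $\Lambda_j(\hat T)\ge\gamma/6$. Thus $\hat S=S$. □

### A.5 Proof of the optimality theorem

Let $x\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,I_K/\rho)$ be independent. Let $\mathcal G$ consist of the multiples of single coordinates of $y\in\mathbb R^K$, so that $d=1+\log K$. Put $\alpha=2\sqrt\gamma$ and $t^2=\rho\alpha^2\le1/4$.

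The models below are linear and of full rank. Each causal factor appears in one coordinate of $y$ with noise variance $1/\rho$, so (A1) and (A2) hold. To check (A3), let $h=\sum_i\theta_ix_i$ and take distinct $i,j\notin S$. The minimum over $s$ of the left side of (6) is $\theta_i^2/(\theta_i^2+\theta_j^2)$, or $1$ if $\theta_j=0$. The conditional variance on the right is $1$. In each model below, the best witness gives at least $2\gamma/(1+2\gamma)\ge\gamma$.

*An unknown witness.* In the reference model, $S=\{1\}$, there is no hidden cause, and

$$y=(x_1+\varepsilon_1,\varepsilon_2,\dots,\varepsilon_K).$$

In alternative $i\in\{2,\dots,p\}$, we take $S=\emptyset$ and $h=x_1+\alpha x_i$, and replace $y_1$ by $h+\sqrt{1-t^2}\,\varepsilon_1$.

The variable $y_1-x_1$ has variance $1/\rho$ in all these models. Alternative $i$ differs from the reference only in giving it correlation $t$ with $x_i$. Under the reference model, given the samples of $y_1-x_1$, the $p-1$ likelihood ratios are independent with mean one. Each has unconditional second moment $(1-t^2)^{-n}\le e^{2t^2n}$.

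*An unknown decoder.* Let $K\ge2$ and $h=x_1+\alpha(x_2+x_3)/\sqrt2$. In the reference model, $S=\emptyset$ and $y_l=h+\varepsilon_l$ for all $l$. In alternative $l$, we take $S=\{1\}$ and replace $y_l$ by $x_1+\varepsilon_l$.

Under the reference model, given $X$, the $K$ likelihood ratios are independent with mean one. Each has unconditional second moment

$$\mathbb E\exp(\rho\|H-X_1\|^2)=(1-2t^2)^{-n/2}\le e^{2t^2n}.$$

*Conclusion of (i).* In either construction, let $J$ be the number of alternatives. The chi-square divergence of their uniform mixture from the reference model is at most $(e^{8\rho\gamma n}-1)/J$.

A successful estimator forces the total variation distance to be at least $1/2$, and hence this divergence to be at least $1$. So $8\rho\gamma n\ge\log(J+1)$. Together, the two constructions give

$$n\ge\frac{\max(\log p,\log K)}{8\rho\gamma}\ge\frac{d+\log p}{32\rho\gamma}.$$

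*Proof of (ii).* The first construction, with $q$ coordinates, also applies to linear decoders. It gives $n\ge\log p/(8\rho\gamma)$.

For the other bound, take $S=\{j\}$ with $j\in\{1,2\}$, no hidden cause, and

$$y=(\omega,\ x_j+\varepsilon_1+\omega c),\qquad\omega\sim\mathcal N(0,I_{q-1}).$$

For every fixed $c$, this model satisfies (A1)–(A3). Give $c$ the prior $\mathcal N(0,\sigma^2I)$, and let $\Omega$ be the sample matrix of $\omega$. Given $(X,\Omega)$, the last column of $Y$ has law $\mathcal N(X_j,\ I/\rho+\sigma^2\Omega\Omega^\top)$.

If $n<q$, then $\Omega\Omega^\top$ is almost surely invertible. As $\sigma\to\infty$, the total variation distance between the cases $j=1$ and $j=2$ tends to zero, conditionally and hence, by dominated convergence, unconditionally. No estimator can then succeed with probability $3/4$ in both cases. □
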